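# Optimal Stopping of Gaussian Processes via Randomized Reservoirs of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory an untrained linear recurrent layer needs for non-Markovian optimal stopping in Gaussian models. Let $X$ be any centred Gaussian process with finitely many dates and values in a finite-dimensional normed space, and let $w$ be the expected maximum of its norm. We sample a linear recurrent state of dimension $K$ from a distribution that depends on the model but not on the payoff. With high probability, for every payoff that is 1-Lipschitz in the path, some rule that compares the current payoff with a readout of this state loses at most $Cw/\sqrt{\log K}$. The constant does not depend on the dimension, the number of dates or the covariance. In the worst case, no payoff-independent memory of $K$ linear coordinates or $K$ bits has a better rate. Even a memory of either kind that is trained for the payoff can lose $cw/\log K$. We prove that good readouts exist, but we do not analyse their training.

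## 1 Introduction

In an optimal stopping problem, one observes a process and decides at each date whether to take the current reward or to wait. For a Markov process the decision depends only on the current state, and the regression methods of Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001) rely on this. For a process with memory, such as fractional Brownian motion, the decision depends on the whole past. A numerical method must then either store the path (Becker et al., 2019) or compress it.

Herrera, Krach, Ruyssen and Teichmann (2021) compress the path with a reservoir. This is a recurrent layer whose weights are sampled once and never trained. Only a readout is fitted to the payoff. In their experiments, 20 neurons compete with fully trained networks that see the entire path. Their convergence theorem, however, concerns one fixed model, and its proof stores the whole path in the hidden state. This leaves open the question behind the method: can the size of an untrained memory be chosen from the desired accuracy alone?

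The usual approach would be to approximate the process by a low-dimensional one, uniformly in time. It cannot answer this question. For $N$ independent standard Gaussian variables, the part explained by $K$ linear statistics has expected maximum at most $\sqrt K$. The process itself has expected maximum of order $\sqrt{\log N}$. If the sequence is later replayed, this unexplained part is also predictable from the past.

In this paper we show that the answer is nevertheless positive for all Gaussian models and Lipschitz payoffs. Measure the loss in units of the expected maximum norm of the process. Then the linear, payoff-independent memory needed for a loss $\varepsilon$ has worst-case dimension

$$K=\exp\big(\Theta(\varepsilon^{-2})\big),$$

whatever the number of assets, the number of dates and the range of dependence. A randomly sampled reservoir attains this bound for all payoffs at once. Training does not remove the exponential: linear or finite-precision recurrent states designed for one payoff still need size $\exp(c/\varepsilon)$ in the worst case.

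The main step is a stability theorem. Up to a discretization term, the cost of forgetting part of the process is bounded by the largest *standard deviation* of the forgotten part. The expected maximum of that part, which can be larger by a factor of order $\sqrt{\log N}$, does not enter.

## 2 Optimal stopping via randomized reservoirs

### 2.1 Gaussian models and payoffs

Let $X_1,\dots,X_N$ be centred and jointly Gaussian with values in $(\mathbb R^d,\|\cdot\|)$. The norm and the covariance are arbitrary. We assume that

$$w:=\mathbb E\max_{n\le N}\|X_n\|>0 .$$

A payoff $Z_n=g_n(X_1,\dots,X_n)$ is *admissible* if

$$|g_n(x)-g_n(x')|\le \max_{k\le n}\|x_k-x_k'\| \qquad\text{for all } n,x,x'.$$

No regularity in $n$ is required, so means and strikes can be absorbed into $g_n$. Up to a constant factor, this covers the fractional Brownian examples of Herrera et al. (2021), as well as their Black–Scholes puts written in log-prices. The value is

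$$V:=\sup_\rho \mathbb E Z_\rho ,$$

where $\rho$ runs over the stopping times of $X$ with values in $\{1,\dots,N\}$.

Let $\xi=(\xi_1,\dots,\xi_N)$ be the normalized innovations of $X$. Thus $\xi$ is standard Gaussian, and $(\xi_k)_{k\le n}$ and $(X_k)_{k\le n}$ are linear functions of each other. We write $|\cdot|$ for Euclidean norms and set

$$\|\xi\|_X:=\max_n\|X_n(\xi)\|,\qquad T:=\{a:\langle a,\cdot\rangle\le\|\cdot\|_X\}.$$

The set $T$ is compact, convex and symmetric, and $\|\xi\|_X=\max_{a\in T}\langle a,\xi\rangle$.

### 2.2 The reservoir of a subspace

Fix an integer $M\ge2$ and put $K=2M^4$. Let $E$ be a subspace of the noise space with orthonormal basis $(e^i)$ of at most $M$ vectors. Write $e^i_n$ for the component of $e^i$ at date $n$.

We group the dates into *stages*. Put $n_1=1$, and let $n_{j+1}$ be the first $n>n_j$ with

$$\sum_{n_j<k\le n}\ \sum_i|e^i_k|^2>M^{-2}.$$

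If there is no such $n$, put $J=j$ and $n_{J+1}=N+1$. Stage $j$ is $I_j=\{n_j,\dots,n_{j+1}-1\}$. Since $\sum_{k,i}|e^i_k|^2\le M$, we have $J\le M^3$.

Two vectors are recorded for each stage, both in orthonormal coordinates.

- $c_j(\xi)$ is the projection of $\xi$ onto the span of the restrictions of the $e^i$ to the date $n_j$.
- $b_j(\xi)$ is the projection of $\xi$ onto the span of their restrictions to $I_j\setminus\{n_j\}$.

This gives at most $K$ independent standard Gaussian numbers. Each is a linear form in the observations up to date $n_j$, respectively $n_{j+1}-1$, so it can be accumulated as the observations arrive. Hence there are matrices $A_n\in\mathbb R^{K\times d}$ such that the *reservoir*

$$h_0=0,\qquad h_n=h_{n-1}+A_nX_n \tag{1}$$

contains $c_1,b_1,\dots,c_{j-1},b_{j-1},c_j$ at every date $n\in I_j$.

### 2.3 Readout

Split $[-K,K)$ into intervals of length $1/K$ and add the two remaining half-lines. The products of these intervals partition $\mathbb R^K$. Let $\phi(h)$ be the indicator vector of the cell that contains $h$. For readout vectors $\theta=(\theta_n)_{n<N}$, the stopping rule is

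$$\tau_\theta:=\min\{n<N:\ Z_n\ge\theta_n^\top\phi(h_n)\},\qquad \min\emptyset:=N. \tag{2}$$

The rule observes the current payoff and the reservoir. Among its parameters, only $\theta$ depends on the payoff.

### 2.4 Algorithm

We sample the subspace $E$ with a projected random walk. Let $\Pi_T$ be the Euclidean projection onto $T$.

> **Algorithm 1** Sampling the reservoir
>
> **Input:** the covariance of $X$, the norm, an integer $M\ge2$
>
> **Output:** the recurrent weights $A_1,\dots,A_N$
>
> 1. Let $L$ be the largest integer $L\ge0$ with $22\cdot4^L\le\log M$, or $L=0$ if there is none.
> 2. Set $u^{(0)}=0$. For $k=0,\dots,L-1$, draw a standard Gaussian vector $G_k$ and set $u^{(k+1)}=\Pi_T\big(u^{(k)}+4^{-k-1}w\,G_k\big)$.
> 3. Let $E$ be the span of $M$ independent copies of $u^{(L)}$.
> 4. Return the matrices in (1) for this subspace.

### 2.5 Guarantees of convergence

The formal statements and their proofs are in Appendix A. Throughout, $c$ and $C$ denote positive universal constants.

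**Theorem 1 (informal).** *For every Gaussian model as in Section 2.1, the reservoir of Algorithm 1 has the following property with high probability. For every admissible payoff there are readouts $\theta$ with*

$$V-\mathbb EZ_{\tau_\theta}\le \frac{Cw}{\sqrt{\log K}} .$$

The idea is easiest to see without any memory. Suppose that all payoffs are $\sigma$-Lipschitz in $\xi$. Choose deterministic thresholds so that their first crossing time has the same law as an optimal stopping time. If this rule survives until date $n$ with probability $p$, then the paths that stay below *all* thresholds up to $n$ have Gaussian measure $p$. By concentration, most paths lie within distance $O(\sqrt{\log(2/p)})$ of that set. So most paths exceed none of these thresholds by more than $O(\sigma\sqrt{\log(2/p)})$, and no union bound over dates is needed. Since the two stopping times have the same law, they meet the same threshold on average.

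The reservoir serves to replace $\sigma$ by the much smaller standard deviation of the unrecorded part. The difficulty is that $b_j$ affects the payoff before it has been recorded. Surviving stage $j$ therefore biases $b_j$, and it does so differently for the two stopping times. We correct this by a coupling whose total cost depends on the survival probability and not on the number of stages.

### 2.6 Possible extensions

*Relative error.* For $Z_n=\|X_n\|$, and for the at-the-money max call $Z_n=\max_i(X_n^i)^+$ with the maximum norm, the rule earns at least $(1-C/\sqrt{\log K})V$. See Remark 10.

*Nonlinear dynamics.* By Gronwall's inequality, the Euler scheme of an equation with Lipschitz drift and additive Gaussian noise is Lipschitz in the noise path, uniformly in the step size. Its Lipschitz payoffs are therefore covered, with the noise as input of the reservoir.

*Lognormal calls.* These payoffs are not Lipschitz in the log-prices. Remark 11 gives a bound for them.

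## 3 Lower bounds for the size of the memory

A *memory of size $K$* is a process $(h_n)$ of one of two kinds.

- It is *linear* if $h_n\in\mathbb R^K$ is a linear function of $X_1,\dots,X_n$.
- It is *digital* if $h_n=f_n(h_{n-1},X_n)\in\{0,1\}^K$, with constant $h_0$ and arbitrary measurable maps $f_n$.

Every recurrent network that stores its state in finite precision is a digital memory. A rule *uses* the memory if its decision at date $n$ is a measurable function of $(h_n,X_n,Z_n)$. This includes (2). The formal result is in Appendix B.

**Theorem 2 (informal).** *For every $K\ge2$ there is a scalar Gaussian process with the following properties. Every memory of size $K$ loses at least $cw/\sqrt{\log K}$ on some admissible payoff. There is also one admissible payoff on which every memory of size $K$ loses at least $cw/\log K$.*

In the worst case, training the recurrent layer can therefore reduce $\log K$ at most from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$.

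## 4 Related work

We discuss non-Markovian stopping, randomized networks, and the probabilistic results closest to ours.

### 4.1 Optimal stopping of non-Markovian processes

Bayer, Hager, Riedel and Schoenmakers (2023) and Bayer, Pelizzari and Schoenmakers (2023) compress the path by its signature. They prove convergence for each fixed model, in a class that goes far beyond Gaussian processes. Markovian approximations (Abi Jaber and El Euch, 2019; Bayer and Breneis, 2023) converge much faster than our worst-case rate, but they use the structure of particular kernels. Goldberg and Chen (2018) solve general stopping problems to fixed accuracy by nested simulation from the full history. To our knowledge, no earlier bound on the memory is uniform over all Gaussian covariances.

### 4.2 Randomized neural networks and reservoir computing

The form of the rule (2), with one readout per date, is that of Herrera et al. (2021). Our reservoir differs from theirs: it is linear and time-dependent, and its distribution is adapted to the covariance. Gonon, Grigoryeva and Ortega (2023) give approximation rates for random reservoirs under regularity conditions on the target. Gonon (2024) proves bounds polynomial in the dimension for deep networks in Markovian stopping problems.

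### 4.3 Gaussian sparsification and threshold rules

The closest results concern a single random variable. De, Nadimpalli, O'Donnell and Servedio (2024) approximate a Gaussian supremum by a shifted subprocess whose size depends only on the accuracy. Nadimpalli (2026) obtains the optimal size $\exp(\Theta(\varepsilon^{-2}))$. They also use concentration for the discarded part. Applying such an approximation at each date gives a loss bound that grows with $N$, and it does not give one state for all dates and payoffs.

Thresholds chosen through stopping probabilities are classical in prophet inequalities (Samuel-Cahn, 1984; Alaei, 2014) and in the inverse first-passage problem (Anulova, 1980). Our coupling uses the drift of Föllmer (1985), in the spirit of Lehec (2013) and Eldan and Lee (2018). It is applied successively, as in Talagrand (1996). Lemma 5 is a randomized form of Sudakov's inequality, based on the shift argument in Ledoux and Talagrand (1991, Section 3.3).

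## 5 Conclusion

For Gaussian models and admissible payoffs, an untrained linear state of dimension $\exp(C/\varepsilon^2)$ suffices for a loss of $\varepsilon w$. The order of the exponent is optimal among payoff-independent linear memories. This holds although the process itself may have no low-dimensional approximation.

The result concerns memory and not computation. The constants are large, and each readout has $(2K^2+2)^K$ entries. We do not show that least squares regression finds good readouts. For memories trained on the payoff, the exact worst-case rate between $1/\log K$ and $1/\sqrt{\log K}$ remains open.

## Appendix A. Convergence of the randomized reservoir

We first state the formal results and prove three lemmas. Then we construct the readout and bound its loss.

### A.1 Definitions and statements

We write $\gamma$ for the standard Gaussian measure in any dimension. Put

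$$\sigma:=\max_{a\in T}|a|,\qquad r(E):=\max_{a\in T}\operatorname{dist}(a,E).$$

Since $\mathbb E|\langle a,\xi\rangle|\le w$ for $a\in T$, we have $\sigma\le2w$. The number $r(E)$ is the largest conditional standard deviation of $\ell(X_n)$ given the projection of $\xi$ onto $E$, over all dates $n$ and all linear forms $\ell$ of norm at most one.

**Theorem 3.** *In the setting of Section 2.1, let $M\ge2$ and $K=2M^4$. With probability at least $1-\sqrt M e^{-\sqrt M}$, Algorithm 1 returns a reservoir such that for every admissible payoff there is a $\theta$ with*

$$V-\mathbb EZ_{\tau_\theta}\le Cw/\sqrt{\log K}.$$

This follows from a bound that holds for any choice of the subspace.

**Theorem 4.** *In the setting of Section 2.1, let $M\ge2$ and let $h$ be the reservoir of a subspace $E$ of dimension at most $M$. For every admissible payoff there is a $\theta$ with*

$$V-\mathbb EZ_{\tau_\theta}\le C\big(r(E)+\sigma M^{-1/4}\big).$$

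We use Gaussian concentration in the following form (Maurey, 1991). For every closed set $A$ and $t\ge0$,

$$\gamma(A)\,\gamma\{x:\operatorname{dist}(x,A)>t\}\le e^{-t^2/4}. \tag{3}$$

### A.2 Preliminary results

**Lemma 5.** *With probability at least $1-\sqrt Me^{-\sqrt M}$, the subspace in Algorithm 1 satisfies $r(E)\le57w/\sqrt{\log M}$.*

*Proof.* Put $R_k=2^{1-k}w$ and $s_k=4^{-k-1}w=R_k^2/(16w)$. The choice of $L$ gives $88\cdot4^L>\log M$, so it suffices to show $r(E)\le3R_L$. This is clear if $L=0$. Assume $L\ge1$.

Fix $a\in T$, so that $|u^{(0)}-a|\le R_0$. Suppose $|u^{(k)}-a|\le R_k$, and let $z=u^{(k)}+s_kG_k$. The characterization of the projection and the symmetry of $T$ give

$$|u^{(k+1)}-a|^2\le\langle z-a,u^{(k+1)}-a\rangle\le2\|z-a\|_X .$$

Hence $|u^{(k+1)}-a|\le R_{k+1}$ whenever $(z-a)/s_k$ lies in $D=\{\|\cdot\|_X\le2w\}$.

The set $D$ is symmetric, and $\gamma(D)\ge1/2$ by Markov's inequality. For symmetric sets, $\gamma(D+v)\ge\gamma(D)e^{-|v|^2/2}$. So the conditional probability of this event is at least

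$$\tfrac12\exp\big(-R_k^2/(2s_k^2)\big)=\tfrac12\exp(-32\cdot4^k).$$

Multiplying over $k<L$ yields

$$\mathbb P\big(|u^{(L)}-a|\le R_L\big)\ge\exp(-11\cdot4^L)\ge M^{-1/2}.$$

Take a maximal subset of $T$ whose points are more than $2R_L$ apart. The balls of radius $R_L$ around its points are disjoint, so there are at most $\sqrt M$ of them. The probability that one of these balls contains none of the $M$ samples is at most $\sqrt Me^{-\sqrt M}$. Otherwise, every point of $T$ is within $3R_L$ of a sample. ∎

Define $\psi(x):=|x|^2+|x|^{4/3}$.

**Lemma 6.** *Let $\nu$ be a probability measure with density $f\le B$ with respect to $\gamma$. There is a coupling of $\beta\sim\gamma$ and $\beta'\sim\nu$, depending measurably on $f$, such that*

$$\mathbb E\exp\big(\psi(\beta'-\beta)/16\big)\le B^{C_0},$$

*where $C_0$ is universal.*

*Proof.* Let $Y$ be the coordinate process on Wiener space over $[0,1]$, and weight the Wiener measure by $f(Y_1)$. The density process is $D_t=f_t(Y_t)\le B$, where $f_t$ is the convolution of $f$ with $N(0,(1-t)I)$. Put $v_t=\nabla\log f_t(Y_t)$. By Girsanov's theorem, $W=Y-\int_0^\cdot v_s\,ds$ is a Brownian motion under the weighted measure, and

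$$\int_0^tv_s\,dW_s+\frac12\int_0^t|v_s|^2ds=\log D_t\le\log B .$$

Take $\beta=W_1$ and $\beta'=Y_1$. These formulas are measurable in $f$.

Write the stochastic integral as a time change of a scalar Brownian motion $\widetilde W$. The last display shows that

$$|\beta'-\beta|^2\le\int_0^1|v_s|^2ds\le\Theta_{\log B},\qquad \Theta_x:=\inf\{t:\widetilde W_t+t/2>x\}.$$

The process $\Theta$ is the inverse Gaussian subordinator. It has no drift, and its Lévy measure is $(2\pi)^{-1/2}t^{-3/2}e^{-t/8}dt$. The function $t+t^{2/3}$ is increasing and subadditive. So $\psi(\beta'-\beta)$ is at most the sum of this function over the jumps of $\Theta$ up to $\log B$. The exponential formula for Poisson processes gives the claim, with

$$C_0=\int_0^\infty\big(e^{(t+t^{2/3})/16}-1\big)(2\pi)^{-1/2}t^{-3/2}e^{-t/8}\,dt<\infty .\qquad∎$$

Multiplying $X$ and $Z$ by the same constant changes neither $\xi$ nor the recorded numbers. For the proof of Theorem 4 we may therefore assume

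$$\max\big(r(E),\sigma M^{-1/4}\big)=1. \tag{4}$$

Let $y$ collect the orthonormal coordinates of $\xi$ that are not recorded, chosen stage by stage. For $n<n_{j+1}$, the payoff is a function $Z_n(c_{\le j},b_{\le j},y)$.

Let $\hat\xi$ be obtained from $\xi$ by keeping $y$ and independently redrawing each recorded coordinate from $N(0,1)$, conditioned on its interval in Section 2.3. Then $\hat\xi$ is again standard Gaussian.

**Lemma 7.** *Assume (4) and let $t\ge1$.*

*(a) If only the $b_j$ are changed, by vectors $\Delta_j$ with $\sum_j\psi(\Delta_j)\le t$, then every $Z_n$ changes by at most $2t$.*

*(b) If only one $b_j$ and $y$ are changed, by a vector of length at most $t$, then every $Z_n$ changes by at most $2t$.*

*(c) The variable $\eta:=\max_n|Z_n(\xi)-Z_n(\hat\xi)|$ satisfies $\mathbb P(\eta>t)\le e^{-t}$.*

*Proof.* Write $a\in T$ as $\sum_i x_ie^i+a'$ with $|x|\le\sigma$ and $|a'|\le1$. By Cauchy–Schwarz and the definition of the stages, the restriction of $\sum_ix_ie^i$ to $I_j\setminus\{n_j\}$ has length at most $\sigma/M\le J^{-1/4}$. Hence a change $\Delta$ of the noise that leaves every $c_j$ fixed satisfies

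$$\|\Delta\|_X\le|\Delta|+J^{-1/4}\sum_j|b_j(\Delta)|\le|\Delta|+\Big(\sum_j|b_j(\Delta)|^{4/3}\Big)^{3/4},$$

by Hölder's inequality. This gives (a) and (b).

For (c), note that $\eta\le\sigma|\xi-\hat\xi|$ and $\sigma\le\sqrt K$. If $\eta>t$, some recorded coordinate moves by more than $t/K$. It then lies in one of the half-lines, and its old or its new value has modulus above $K+t/K$. This has probability at most $2K\exp(-(K+t/K)^2/2)\le e^{-t}$. ∎

### A.3 Theoretical description of the readout

Fix an admissible payoff and a stopping time $\rho$. We construct a randomized threshold rule $\tau$ that imitates $\rho$. The two are linked through *histories*

$$H_j=\big(c_1,\beta_1,\beta_1^\tau,\beta_1^\rho,\ \dots,\ c_{j-1},\beta_{j-1},\beta_{j-1}^\tau,\beta_{j-1}^\rho,\ c_j\big),\qquad j\le J+1,$$

where $c_{J+1}$ is empty. The three entries $\beta_j,\beta_j^\tau,\beta_j^\rho$ have the dimension of $b_j$. Histories are generated in three experiments. These use kernels $\pi_j(H_j,\cdot)$ for the triple and thresholds $\lambda_n(H_j)$, $n\in I_j$, which we choose inductively in Section A.3.2.

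#### A.3.1 Three experiments

**Reference experiment $\mathbb Q$.** Each $c_j$ is a fresh standard Gaussian vector. The triple is drawn from $\pi_j(H_j,\cdot)$. The vector $y$ is standard Gaussian and independent of the history.

**Experiment $\mathbb P^\rho$.** Draw $\xi$, and set $c_j=c_j(\xi)$ and $\beta_j^\rho=b_j(\xi)$. Using fresh random numbers, draw the other two entries from $\pi_j(H_j,\cdot)$ conditioned on $\beta_j^\rho$.

**Experiment $\mathbb P^\tau$.** Draw $\xi$ and $\hat\xi$, and set $c_j=c_j(\hat\xi)$ and $\beta_j^\tau=b_j(\hat\xi)$. Complete the triple in the same way, conditioning on $\beta_j^\tau$. With independent uniform variables $U_n$ on $[0,1]$, put

$$O_n:=Z_n(\xi)+U_n,\qquad \tau:=\min\{n:O_n\ge\lambda_n\}.$$

We fix everywhere defined Borel versions of all conditional laws, and we continue the histories after stopping. For $\vartheta\in\{\tau,\rho\}$, the following hold under $\mathbb P^\vartheta$.

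- The vector $y$ is standard Gaussian and independent of the whole history.
- The vector $\beta_j^\vartheta$ is standard Gaussian and independent of $(H_j,y,\mathbf 1_{\{\vartheta\ge n_j\}})$.
- The vector $c_{j+1}$ is independent of all variables from stages $1,\dots,j$.

#### A.3.2 Choice of the thresholds and kernels

Put $S_0=1$, and suppose that the stages before $j$ have been treated. For $n\in I_j$, in increasing order, define

$$\alpha_n:=\mathbb P^\rho(\rho=n\mid H_j,\ \rho\ge n),\qquad S_n:=S_{n-1}(1-\alpha_n),$$

with $\alpha_N=1$. These are functions of $H_j$.

Under $\mathbb P^\tau$, the law of $O_n$ given $H_j$ and $\tau\ge n$ has no atoms, because of $U_n$. Let $\Lambda_n(v)$ be its upper $v$-quantile, again a function of $H_j$. It is nonincreasing in $v$, and we set $\Lambda_n(0)=\infty$ and $\Lambda_n(1)=-\infty$. The threshold is

$$\lambda_n:=\Lambda_n(\alpha_n).$$

Write $\bar S_j:=S_{n_j-1}$, and note that $\bar S_{j+1}$ is a function of $H_j$. If $\bar S_{j+1}=0$, let $\pi_j$ make the three entries equal and standard Gaussian.

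Otherwise, let $\nu_j^\vartheta$ be the $\mathbb P^\vartheta$-law of $\beta_j^\vartheta$ given $H_j$ and $\vartheta\ge n_{j+1}$. Given $H_j$ and $\vartheta\ge n_j$, this vector is standard Gaussian, and the stage is survived with probability $\bar S_{j+1}/\bar S_j$. So $\nu_j^\vartheta$ has density at most $\bar S_j/\bar S_{j+1}$ with respect to $\gamma$.

Let $\pi_j$ draw $\beta_j\sim\gamma$, and then draw $\beta_j^\tau\sim\nu_j^\tau$ and $\beta_j^\rho\sim\nu_j^\rho$, each coupled to $\beta_j$ as in Lemma 6. Thus

$$\mathbb E_{\mathbb Q}\big[e^{\psi(\beta_j^\vartheta-\beta_j)/16}\mid H_j\big]\le(\bar S_j/\bar S_{j+1})^{C_0}. \tag{5}$$

### A.4 Convergence results

We first show that surviving histories have the same law for both stopping times. Add to the experiment $\mathbb P^\rho$ an independent uniform variable $U$ on $[0,1]$, and define

$$O^*:=\Lambda_\rho(U\alpha_\rho),\qquad S^*:=S_{\rho-1}(1-U\alpha_\rho).$$

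**Lemma 8.** *For $\vartheta\in\{\tau,\rho\}$ and $n_j-1\le n<n_{j+1}$,*

$$\mathbb P^\vartheta(H_j\in dH,\ \vartheta>n)=S_n(H)\,\mathbb Q(H_j\in dH). \tag{6}$$

*Moreover, $(\rho,O^*)$ has the law of $(\tau,O_\tau)$, and $S^*$ is uniform on $[0,1]$.*

*Proof.* Equation (6) holds for $j=1$ and $n=0$. Within a stage it passes from $n-1$ to $n$, because both rules stop with conditional probability $\alpha_n$. At the end of stage $j$ we obtain

$$\mathbb P^\vartheta(H_j\in dH,\ \beta_j^\vartheta\in d\beta,\ \vartheta\ge n_{j+1})=\bar S_{j+1}(H)\,\mathbb Q(H_j\in dH)\,\nu_j^\vartheta(H,d\beta).$$

Completing the triple turns $\nu_j^\vartheta$ into $\pi_j$. Appending $c_{j+1}$ then gives (6) at the start of stage $j+1$.

By (6), for $n\in I_j$, the law of $H_j$ on $\{\vartheta=n\}$ is $(S_{n-1}-S_n)\mathbb Q$ for both rules. Given $H_j$ and $\tau=n$, the variable $O_n$ has the law of $\Lambda_n(U\alpha_n)$. This proves the second claim.

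Given $H_j$ and $\rho=n$, the variable $S^*$ is uniform on $[S_n,S_{n-1}]$. Along each history these intervals partition $[0,1]$, which proves the third claim. ∎

It remains to show that $\rho$ does not earn much more than $O^*$.

**Proposition 9.** *Assume (4), and let $a=1/(16(C_0+2))$. For all $t\ge1$,*

$$\mathbb P^\rho(Z_\rho-O^*>7t)\le16e^{-at}.$$

*Proof.* Put $p=e^{-at}$ and $q_j^\vartheta:=\mathbb P^\vartheta(\vartheta\ge n_j\mid H_j)$. By (6),

$$q_j^\vartheta(H)\,\mathbb P^\vartheta(H_j\in dH)=\bar S_j(H)\,\mathbb Q(H_j\in dH). \tag{7}$$

**Step 1: truncated thresholds.** Define

$$\lambda_n^p:=\Lambda_n\big(\min(\alpha_n,\,1-p/S_{n-1})\big)\ \text{ if } S_{n-1}>p,\qquad \lambda_n^p:=\infty\ \text{ otherwise}.$$

On $\{S^*>p\}$ we have $U\alpha_\rho\le\min(\alpha_\rho,1-p/S_{\rho-1})$, and hence $O^*\ge\lambda_\rho^p$. By Lemma 8,

$$\mathbb P^\rho(Z_\rho-O^*>7t)\le p+\mathbb P^\rho(Z_\rho-\lambda_\rho^p>7t). \tag{8}$$

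Let $\kappa$ be the first $j$ with $\bar S_{j+1}\le p$. The event $\{\kappa=j\}$ is determined by $H_j$, and $\bar S_\kappa>p$. We have $\lambda^p_n=\lambda_n$ as long as $S_n>p$. At the first date with $S_n\le p$, the truncated threshold brings the survival product down to exactly $p$. After that date it is infinite. Therefore, on $\{\kappa=j\}$,

$$\mathbb P^\tau\big(O_n<\lambda_n^p\text{ for all }n<n_{j+1}\mid H_j,\ \tau\ge n_j\big)=p/\bar S_j\ge p. \tag{9}$$

**Step 2: a large set of paths below all thresholds.** On $\{\kappa=j\}$, define the closed set

$$A:=\big\{(b,y):\ Z_n(c_{\le j},\beta^\tau_{<j},b,y)\le\lambda_n^p+t\ \text{ for all }n<n_{j+1}\big\}.$$

It is determined by $H_j$. Under $\mathbb P^\tau$, the event in (9) and $\eta\le t$ together imply $(\beta_j^\tau,y)\in A$. This pair is standard Gaussian and independent of $H_j$. Hence

$$\gamma(A)\ge q_j^\tau\,(p-\chi_j),\qquad \chi_j:=\mathbb P^\tau(\eta>t\mid H_j,\ \tau\ge n_j).$$

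On $\{\kappa=j\}$, equation (7) gives $\mathbb Q\le p^{-1}q_j^\tau\,\mathbb P^\tau$ for the laws of $H_j$. In particular, the last bound holds $\mathbb Q$-almost surely. Summing over the disjoint events $\{\kappa=j\}$ and using Lemma 7(c), we get

$$\mathbb Q(q_\kappa^\tau<p^3)\le p^2,\qquad \mathbb E_{\mathbb Q}\chi_\kappa\le p^{-1}\mathbb P^\tau(\eta>t)\le p^{-1}e^{-t}.$$

Thus $\gamma(A)\ge p^4/2$ outside an event of $\mathbb Q$-probability at most $p^2+2p^{-2}e^{-t}$.

**Step 3: a bound for all dates in the reference experiment.** Under $\mathbb Q$, on $\{\kappa=j\}$, the pair $(\beta_j,y)$ is standard Gaussian given $H_j$. By (3),

$$\mathbb Q\big(\gamma(A)\ge p^4/2,\ \operatorname{dist}((\beta_\kappa,y),A)>t\big)\le2p^{-4}e^{-t^2/4}.$$

Next let $\Psi^\vartheta:=\sum_{k<\kappa}\psi(\beta_k^\vartheta-\beta_k)$. The event $\{k<\kappa\}$ is determined by $H_k$. Successive conditioning in (5) therefore gives $\mathbb E_{\mathbb Q}[e^{\Psi^\vartheta/16}\bar S_\kappa^{C_0}]\le1$. Since $\bar S_\kappa>p$,

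$$\mathbb Q(\Psi^\vartheta>t)\le p^{-C_0}e^{-t/16}.$$

Define

$$F_j(b):=\max_{n\in I_j}\big[Z_n(c_{\le j},\beta^\rho_{<j},b,y)-\lambda_n^p\big].$$

This is a function of $(H_j,b,y)$, and it equals $-\infty$ for $j>\kappa$.

Suppose that $\Psi^\tau\le t$, $\Psi^\rho\le t$ and $\operatorname{dist}((\beta_\kappa,y),A)\le t$. Let $j\le\kappa$ and $n\in I_j$. Starting from $Z_n(c_{\le j},\beta^\rho_{<j},\beta_j,y)$, make three replacements.

1. Replace $\beta_k^\rho$ by $\beta_k$ for $k<j$. Since $Z_n$ ignores later stages, the result equals $Z_n(c_{\le\kappa},\beta_{\le\kappa},y)$.
2. Replace $\beta_k$ by $\beta_k^\tau$ for $k<\kappa$.
3. Replace $(\beta_\kappa,y)$ by a nearest point of $A$.

By Lemma 7, each replacement changes the value by at most $2t$. The final value is at most $\lambda_n^p+t$. So $F_j(\beta_j)\le7t$ for every $j$. Collecting the exceptional events,

$$\mathbb Q\big(\max_jF_j(\beta_j)>7t\big)\le p^2+2p^{-2}e^{-t}+2p^{-4}e^{-t^2/4}+2p^{-C_0}e^{-t/16}\le7p^2. \tag{10}$$

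The last inequality uses $t\ge1$, $a\le1/32$ and $e^{-t/16}=p^{C_0+2}$.

**Step 4: transfer to the experiment $\mathbb P^\rho$.** Let $G_j$ be the event that $F_j(\beta_j)>7t$ and $F_k(\beta_k)\le7t$ for all $k<j$. Let $G_j'$ be the same event with $F_j(\beta_j^\rho)$ in place of $F_j(\beta_j)$. The events $G_j$ are disjoint, so $\sum_j\mathbb Q(G_j)\le7p^2$ by (10).

By (7), the $\mathbb P^\rho$-law of $H_j$ restricted to $\{q_j^\rho\ge p\}$ is at most $p^{-1}$ times its $\mathbb Q$-law. The event $G_j$ is determined by $(H_{j+1},y)$, and $y$ is independent of the history in both experiments. Hence, for $j<J$,

$$\mathbb P^\rho(G_j,\ q_{j+1}^\rho\ge p)\le p^{-1}\mathbb Q(G_j).$$

Both $(\beta_j^\rho,y)$ under $\mathbb P^\rho$ and $(\beta_j,y)$ under $\mathbb Q$ are standard Gaussian and independent of $H_j$. Hence, for $j\le J$,

$$\mathbb P^\rho(G_j',\ q_j^\rho\ge p)\le p^{-1}\mathbb Q(G_j).$$

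Splitting according to the first $k$ with $q_k^\rho<p$, and using the definition of $q_k^\rho$, we also get

$$\mathbb P^\rho\big(q_k^\rho<p\text{ for some }k\text{ with }n_k\le\rho\big)\le p.$$

Now suppose that $\rho\in I_j$ and $Z_\rho-\lambda_\rho^p>7t$. Then $F_j(\beta_j^\rho)>7t$, so either $G_j'$ occurs or $G_k$ occurs for some $k<j$. The last three displays give

$$\mathbb P^\rho(Z_\rho-\lambda_\rho^p>7t)\le p+2p^{-1}\cdot7p^2=15p.$$

Together with (8), this proves the proposition. ∎

*Proof of Theorem 4.* Assume (4) and let $\rho$ be optimal. By Lemma 8 and Proposition 9,

$$\mathbb E^\tau Z_\tau\ge\mathbb E^\tau O_\tau-1=\mathbb E^\rho O^*-1\ge V-C.$$

The extra randomness of $\tau$ can be realized by uniform variables independent of $\xi$. Fix them at values for which the conditional expected reward is at least $V-C$. Then $H_j$ depends only on the intervals that contain the coordinates of $c_{\le j}(\xi)$ and $b_{<j}(\xi)$. For $n\in I_j$, the threshold $\lambda_n-U_n$ is therefore a function of the cell of $h_n$. Its values form the vector $\theta_n$.

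Finally, replace infinite entries by finite ones of large modulus. Since $\max_n|Z_n|$ is integrable, dominated convergence shows that the extra loss can be made less than $1$. Undoing the normalization (4) gives the theorem. ∎

*Proof of Theorem 3.* Combine Theorem 4 with Lemma 5, whose event does not depend on the payoff. Then use $\sigma\le2w$, $M^{-1/4}\le C/\sqrt{\log M}$ and $\log K\le5\log M$. ∎

**Remark 10.** Let $\mu$ be the median of $\|\xi\|_X$. Comparison with a single $|\langle a,\xi\rangle|$ gives $\sigma\le1.5\mu$. The Poincaré inequality gives $w\le\mu+\sigma$. For the two payoffs in Section 2.6, symmetry yields $\mathbb P(\max_nZ_n\ge\mu)\ge1/4$. Stopping at the level $\mu$ shows that $V\ge w/10$, so Theorem 3 bounds the relative error.

**Remark 11.** Let $Z$ be admissible, for instance the logarithm of a positive basket of lognormal prices. Suppose that the reward is $f_n(Z_n)$, with $f_n(z)=\delta_n(e^z-k_n)^+$, discount factors $\delta_n\in[0,1]$ and strikes $k_n$. The function $f_n$ is nondecreasing, and $f_n(z)-f_n(z-x)\le e^zx$ for $x\ge0$. Apply Lemma 8 and Proposition 9 to a $\rho$ that is optimal for this reward, and use Cauchy–Schwarz. On the event of Theorem 3, some rule (2) then loses at most

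$$C\,\big(\mathbb E\max_ne^{2Z_n}\big)^{1/2}\,w/\sqrt{\log K}.$$

## Appendix B. Lower bounds for the size of the memory

### B.1 Definitions and statement

Let $K\ge2$ and $m=(1296K)^3$. Let $x,x'\in\mathbb R^m$ be independent standard Gaussian vectors, and put $\zeta=(x+x')/\sqrt2$. Consider the scalar process

$$X=(x_1,\dots,x_m,\ x_1',\dots,x_m',\ 0,\ \zeta_1,\dots,\zeta_m). \tag{11}$$

It satisfies $w\le\sqrt{2\log(6m)}\le C\sqrt{\log K}$. Let $n_*=2m+1$ be the date of the zero.

**Theorem 12.** *Let memories and rules be as in Section 3.*

*(a) For the process (11) and every memory of size $K$, there is an admissible payoff $g_n(X_n)$ on which every rule using the memory loses at least $1/3\ge cw/\sqrt{\log K}$.*

*(b) For the process (11), there is an admissible payoff $g_n(X_n)$ on which every rule using any memory of size $K$ loses at least $cw/\log K$.*

*(c) Take any Gaussian model as in Section 2.1, any linear memory, a date $k<N$ and a linear form $\ell$ of norm at most one. Let $s$ be the conditional standard deviation of $\ell(X_k)$ given $(h_{N-1},X_{N-1})$. There is an admissible path-dependent payoff on which every rule using the memory loses at least $s/13$.*

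Part (c) shows that a residual standard deviation, as in Theorem 4, also bounds the loss from below in each individual model.

We use the standard inequality

$$|\mathbb E[\zeta\mid A]|^2\le2\log(1/\mathbb P(A)), \tag{12}$$

which follows from Jensen's inequality applied to $e^{\langle v,\zeta\rangle}$.

### B.2 Proofs

In (a) and (b), the payoff at $n_*$ is constant. The decision to continue at that date is therefore a function $D\in\{0,1\}$ of $h:=h_{n_*}$. We evaluate $D$ on all paths, including those that stopped earlier.

*Proof of (a).* We claim that $\mathbb E|\mathbb E[\zeta\mid h]|^2\le2K$. For a linear memory, the covariance of $\mathbb E[\zeta\mid h]$ has rank at most $K$ and norm at most one. For a digital memory, apply (12) to each value of $h$ and use that the entropy of $h$ is at most $K\log2$. Hence there is an $i$ with

$$\mathbb E\big|\mathbb E[\zeta_i\mid h]\big|\le\sqrt{2K/m}<0.01.$$

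Let the payoff be $0$ at date $n_*$, $X_n$ at date $n_*+i$, and $-2$ at all other dates. With full memory, $V\ge\mathbb E\zeta_i^+>0.39$. A rule that uses the memory satisfies $Z_\tau\le D\zeta_i+(-2-\zeta_i)^+$, so $\mathbb EZ_\tau\le0.02$. ∎

*Proof of (b).* Choose $z$ with $\mathbb P(\zeta_1>z)=1/m$, and put $R=\sqrt{2\log m}$. Let $\varphi$ be the standard normal density. By (12), $z\le m\varphi(z)\le R$.

Let the payoff be $0$ before $n_*$, $z$ at $n_*$, and $X_n^+$ afterwards. Put $\zeta^*=\max_i\zeta_i^+$ and $D^*=\mathbf 1_{\{\zeta^*>z\}}$. Then $V=\mathbb E\max(z,\zeta^*)$ and $Z_\tau\le(1-D)z+D\zeta^*$, so

$$V-\mathbb EZ_\tau\ge\mathbb E\big[|\zeta^*-z|\,\mathbf 1_{\{D\ne D^*\}}\big]. \tag{13}$$

Let $\Gamma$ be the number of indices with $\zeta_i>z$. It has mean $1$ and variance at most $1$, and $\mathbb E[D^*(\Gamma-1)]=\mathbb P(\Gamma=0)\ge1/3$. We show below that

$$\mathbb E[D(\Gamma-1)]\le1/12. \tag{14}$$

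By Cauchy–Schwarz, it follows that $\mathbb P(D\ne D^*)\ge1/16$.

Put $\delta=1/(200R)$. On $[z-\delta,z+\delta]$, the density of $\zeta^*$ is at most $m\varphi(z)e^{z\delta}\le2R$. So this interval has probability at most $1/50$. By (13), the loss is at least $\delta/32\ge cw/\log K$. It remains to prove (14).

*Linear memory.* Let $P$ be the covariance of $\mathbb E[\zeta\mid h]$. Then $0\preceq P\preceq I$ and $\sum_{i,j}P_{ij}^2\le K$. Two copies of $\zeta$ that are conditionally independent given $h$ have cross-covariance $P$.

Let $f_k$ be the normalized Hermite coefficients of $\mathbf 1_{(z,\infty)}$. Then $f_1=\varphi(z)\le R/m$ and $\sum_kf_k^2=1/m$. Mehler's formula gives

$$\operatorname{Var}\big(\mathbb E[\Gamma\mid h]\big)=\sum_{k\ge1}f_k^2\sum_{i,j}P_{ij}^k\le\frac{R^2+K}{m}\le\frac1{144},$$

which implies (14).

*Digital memory.* The state $h_m$ is a function of $x$, and $D=D_{h_m}(x')$ for some functions $D_u$, $u\in\{0,1\}^K$. Put

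$$G(t)=\mathbb P(t+x_1'>\sqrt2z),\qquad v=m\,\mathbb EG(x_1)^2 .$$

The quantity $\mathbb EG(x_1)^2$ is the probability that two standard Gaussians with correlation $1/2$ both exceed $z$. For such a pair, hypercontractivity (Nelson, 1973) gives $\mathbb E[f(\cdot)f(\cdot)]\le\|f\|_{L^{3/2}(\gamma)}^2$. Thus $v\le m^{-1/3}=1/(1296K)$.

For fixed $u$, let $Y_u:=\mathbb E[D_u(x')(\Gamma-1)\mid x]$. The variable $\mathbb E[\Gamma\mid x']=\sum_iG(x_i')$ has mean $1$ and variance at most $v$. Hence $\mathbb EY_u\le\sqrt v$.

Up to an additive constant, $Y_u=\sum_is_{u,i}(x_i)$ with functions $0\le s_{u,i}\le G$. Since $e^{t-t^2/2}\le1+t$ for $t\ge0$, independence gives

$$\mathbb E\exp\Big(\lambda(Y_u-\mathbb EY_u)-\frac{\lambda^2}2\sum_iG(x_i)^2\Big)\le1\qquad\text{for all }\lambda>0 .$$

Sum over $u$ and apply Jensen's inequality. This yields $\mathbb E\max_u(Y_u-\mathbb EY_u)\le K/\lambda+\lambda v/2$. With the best $\lambda$,

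$$\mathbb E[D(\Gamma-1)]=\mathbb EY_{h_m}\le\sqrt v+\sqrt{2Kv}\le3\sqrt{Kv}\le1/12 .\qquad∎$$

*Proof of (c).* We may assume $s>0$. Let $Z_n=-s/3$ for $n<N-1$, let $Z_{N-1}=0$, and let

$$Z_N=\frac s3\sin\big(3\ell(X_k)/s\big).$$

If $D$ is the decision to continue at date $N-1$, then $Z_\tau\le DZ_N$. Given $(h_{N-1},X_{N-1})$, the argument of the sine is Gaussian with variance $9$. Hence $\mathbb EZ_\tau\le\frac s3e^{-9/2}$.

With full memory, $Z_N$ is known at date $N-1$. By symmetry,

$$V\ge\mathbb EZ_N^+\ge\frac s6\,\mathbb E\sin^2\big(3\ell(X_k)/s\big)\ge\frac s{12}(1-e^{-18}).$$

The difference exceeds $s/13$. ∎
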